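\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\newcommand{\bkt}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vol}{\mathsf{Vol}}
\newcommand{\cg}{\mathsf{cg}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\width}{\mathsf{width}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\diam}{\mathsf{diam}}

\title{The Limits of the Curvature Path\\ in Low-Regret Cutting-Plane Algorithms}
\author{Claude}
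\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gollapudi et al.\ reduce contextual recommendation to a cutting-plane game. They play this game by querying points on the \emph{curvature path} of the knowledge set $K$, the curve formed by the centroids of the parallel bodies $K+r\B$. This gives regret $O(d\log T)$ against a general separation oracle, and $\poly(d)$ against a weak oracle that commits to its direction in advance.

We show that no way of choosing the radius $r$, however adaptive or randomized, improves the first bound: every algorithm that queries the curvature path has regret $\Omega(d\log T)$ at all horizons from $d^{100}$ up to doubly exponential in $d$. With an unbounded horizon, the best regret on the path is $2^{\Theta(d)}$ against general oracles and $\tilde\Theta(d)$ against weak ones. On the other hand, a fixed weighted average of two points of the path has regret $O(d^2\log d)$ against general oracles. The main tool is a tiny flat simplex, which the oracle builds in six of the coordinates and which stalls the learner whenever it smooths.

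We also find the worst-case size of the path. Its length in John position is $\Theta(d^2)$, and discretizing it to relative accuracy $\eps$ takes $\Theta(d/\eps)$ points. The previous bounds were $O(d^3)$ and $O(d^3/\eps)$.
\end{abstract}

\section{Introduction}

Suppose that a routing service has watched a user for a long time. It may know very precisely how the user trades time against distance, and still know little about how the user feels about tolls. The set $K$ of preference vectors that fit its observations is then thin in some directions and wide in others. Which point of $K$ should it use as its next estimate?

The classical answer is the center of gravity $\cg(K)$. But the center of gravity responds to thin directions as strongly as to wide ones, while the user only suffers from errors in the wide ones. A natural correction is to smooth first and use $\cg(K+r\B)$, where $\B$ is the unit ball, so that features much smaller than $r$ are ignored. Gollapudi, Guruganesh, Kollias, Manurangsi, Paes Leme and Schneider~\cite{GGK} call the curve
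\[
\rho_K(r)=\cg(K+r\B),\qquad r\in[0,\infty],
\]
the \emph{curvature path} of $K$, and build most of their algorithms for contextual recommendation on it. In this paper we determine how far these algorithms can be improved by choosing $r$ better.

\subsection{Cutting planes along the curvature path}

The algorithms of~\cite{GGK} play the following game. A point $w^*\in\B$ is hidden. In each of $T$ rounds the learner queries a point, an oracle returns a halfspace that contains $w^*$ and has the query on its boundary, and the learner pays the distance from $w^*$ to that boundary. The total payment is the \emph{regret}. A \emph{strong} oracle chooses its normal vector after seeing the query, and a \emph{weak} oracle fixes it, up to sign, beforehand. The reduction from contextual recommendation needs a guarantee against strong oracles.

We call a learner a \emph{path algorithm} if each of its queries lies on the curvature path of the current knowledge set. Three such algorithms appear in~\cite{GGK}. The choice $r=1/T$ has regret $O(d\log T)$, and the choice $r=0$ has regret $\exp(O(d\log d))$. A random point from a discretization of the path has regret $O(d^5\log^2d)$, but only against weak oracles.

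A footnote in~\cite{GGK} explains that the last analysis fails for strong oracles because different points of the path can receive answers at different scales. This leaves room for an adaptive rule. For instance, a learner could keep $r$ large and lower it only briefly, when the errors at some small scale have begun to add up. We show that no such rule helps.

\subsection{Our results and techniques}

We prove the following.
\begin{enumerate}
\item \textbf{Strong oracles.} For $T\ge d^{100}$, every randomized path algorithm has expected regret
\[
\Omega\big(\min\{d\log T,\ 2^{cd}\}\big),
\]
where $c>0$ is an absolute constant (Theorem~\ref{thm:main}). So the $O(d\log T)$ algorithm of~\cite{GGK} is optimal among path algorithms up to horizons $2^{2^{\Omega(d)}}$. The cutoff is of the right kind, since $r=0$ has regret $2^{O(d)}$ (Theorem~\ref{thm:chord}).
\item \textbf{Weak oracles.} The optimal regret of a path algorithm is between $\Omega(d)$ and $O(d\log d)$ (Theorem~\ref{thm:weak}). On the path, the two kinds of oracle are therefore exponentially far apart.
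\item \textbf{Leaving the path.} Suppose that queries may lie at relative distance $\lambda$ from the path. For small $\lambda$, the optimal horizon-independent regret against strong oracles is $\Omega(\min\{d\log\frac1\lambda,2^{cd}\})$ and $O(d^2\log\frac1\lambda)$ (Corollary~\ref{cor:lambda} and Theorem~\ref{thm:chord}). The upper bound averages two points of the path, and gives $O(d^2\log d)$ at $\lambda=1/(20d)$.
\item \textbf{The size of the path.} The worst-case length of the path in John position is $\Theta(d^2)$, and the worst-case size of an $\eps$-discretization is $\Theta(d/\eps)$ (Theorems~\ref{thm:length} and~\ref{thm:net}). These are the sharp forms of Lemmas 5.1 and 5.2 of~\cite{GGK}.
\end{enumerate}

The first result is the main one, and its proof has two parts. Suppose first that $r$ is always tiny, so that the learner essentially queries the centroid. The oracle makes most coordinates thin and lets their thickness grow linearly along a direction $z$ in the remaining, wide, coordinates. This drags the centroid towards $z$, and the oracle collects $\Omega(d)$ regret by slicing off a cap. It then tilts the thin coordinates towards a new direction. Each change of tilt costs only a constant factor in thickness, so there is time for $\Omega(\log(1/r))$ directions.

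A learner with a larger radius does not see the tilt and is immune to this attack. The second part of the proof takes that option away. In six spare coordinates the oracle builds a \emph{trap}, a simplex of diameter about $\eta^2$ and height about $\eta^3$, where $\eta=T^{-1/4}$. We show that for \emph{every} $r\ge\eta$ the point $\rho_K(r)$ lies above the base of the trap by only about an $\eta^5$ fraction of its height. The oracle answers such a query with a cut parallel to the base. Each such cut costs the learner $\Omega(\eta^3)$, and even $T$ of them leave the trap almost unchanged. The learner must therefore pay $\Omega(T\eta^3)=\Omega(T^{1/4})$, or use small radii often enough for the first attack to finish. Some care is needed to build the trap, since every cut must pass through a point that the learner picks, and $w^*$ must be fixed before the learner tosses its coins.

Our lower bounds concern the cutting-plane game, which is where~\cite{GGK} analyze these algorithms. Their reduction goes in one direction only, and we do not claim the same bounds for the regret of the resulting recommendations. We have not optimized constants, including the exponent $100$.

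\subsection{Related work}

Contextual recommendation is also known as online inverse linear optimization. Besbes, Fonseca and Lobel~\cite{BFL} obtained regret $O(d^4\log T)$, and Sakaue, Tsuchiya, Bao and Oki~\cite{STBO} obtained $O(d\log T)$ by an online Newton step. Bounds of $O(d)$ for every horizon were proved by Dewasurendra~\cite{Dew} and Cai et al.~\cite{Cai}, and $O(\sqrt d)$ by Sakaue~\cite{Sak}. Gupta et al.~\cite{Gup} achieve $O(\sqrt d)$ in the cutting-plane game itself, in deterministic polynomial time. This matches the $\Omega(\sqrt d)$ lower bound of~\cite{STBO} (see also~\cite[Theorem 3.1]{Cai}), whose directions are fixed in advance. For unrestricted learners, then, weak and strong oracles are equally hard.

These recent algorithms do not query a center of the knowledge set, and their guarantees do not tell us whether the approach of~\cite{GGK} was limited by its queries or only by its analysis. The general $\Omega(\sqrt d)$ bound is the best published regret lower bound we know of for path algorithms. Our upper bounds do not compete with $O(\sqrt d)$; their role is to show that the hypotheses and the cutoff in our lower bound are needed.

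The harm that thin directions do to the centroid was recognized in contextual search by Lobel, Paes Leme and Vladu~\cite{LPV}, who introduced cylindrification to avoid it. Our first attack exploits the same phenomenon. The potential $\Vol(K+r\B)$ in our upper bounds is due to Liu, Paes Leme and Schneider~\cite{LPS}, and we use it as in~\cite{GGK}. Our upper bound on the length is the familiar comparison of a rational B\'ezier curve with its control polygon. The matching example has slices that are polytopes of the kind studied by Stanley and Pitman~\cite{SP}. Widely separated scales were used by Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ} to make the central path of a linear program wind, and we use them for a similar purpose.

\section{Model and preliminaries}

We write $\B$ for the Euclidean unit ball, with a superscript if the dimension needs to be shown. A convex body is a compact convex set with nonempty interior. Homothets always have positive ratio, logarithms are natural unless marked otherwise, and $d\ge2$.

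\paragraph{The cutting-plane game.} A point $w^*\in\B^d$ is fixed before play. In round $t$ the learner queries $p_t$ and receives a unit vector $v_t$ with $\bkt{w^*-p_t}{v_t}\ge0$. The regret is $\Reg=\sum_{t\le T}\bkt{w^*-p_t}{v_t}$, and the knowledge sets are
\[
K_1=\B,\qquad K_{t+1}=K_t\cap\{w:\bkt{w-p_t}{v_t}\ge0\}.
\]
A strong oracle may choose $v_t$ as a function of $p_t$ and the history. A weak oracle fixes the pair $\pm v_t$ before the learner makes its random choice in round $t$.

\paragraph{Path algorithms.} For an affine function $f$ let $\osc_Kf=\max_Kf-\min_Kf$, and for a unit vector $v$ let $\width(K;v)=\osc_K\bkt{\cdot}{v}$. We measure relative distances in the \emph{width norm}
\[
\norm{w}_K=\max_{\norm v=1}\frac{\abs{\bkt wv}}{\width(K;v)}.
\]
Thus $\abs{f(p)-f(q)}\le\norm{p-q}_K\,\osc_Kf$ for all affine $f$, and $K$ has diameter $1$ in this norm.

A \emph{$\lambda$-path algorithm} always queries an interior point $p_t$ of $K_t$ such that $\norm{p_t-\rho_{K_t}(r_t)}_{K_t}\le\lambda$ for some $r_t\in[0,\infty]$. Its choices may depend on $T$, on the whole history, and on private randomness. A \emph{path algorithm} is a $0$-path algorithm.

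\subsection{Convex geometry preliminaries}

We use the following classical facts (see~\cite{Sch}). Part (a) follows by inscribing a double cone over a section, (b) is Minkowski's bound, (c) combines Gr\"unbaum's inequality~\cite{Gru} with (a), and (d) follows from the Rogers--Shephard inequality~\cite{RS}.

\begin{fact}\label{fact}
Let $Z$ be uniform on a convex body $K\subset\R^d$, let $\norm v=1$, and let $\omega=\width(K;v)$.
\begin{enumerate}
\item[(a)] The density of $\bkt Zv$ is at most $d/\omega$. Hence $\E\abs{\bkt Zv}\ge\omega/(4d)$.
\item[(b)] Both supporting hyperplanes normal to $v$ are at distance at least $\omega/(d+1)$ from $\cg(K)$.
\item[(c)] $\Pr[\bkt{Z-\cg(K)}v\le-\omega/(10d)]\ge 1/e-1/10\ge1/4$.
\item[(d)] $\Vol(K-K)\le4^d\,\Vol(K)$.
\end{enumerate}
\end{fact}

By the Steiner formula for centroids~\cite[Section 5.4]{Sch}, for each convex body $K$ there are numbers $W_0,\dots,W_d>0$ and points $c_0,\dots,c_d\in K$, the curvature centroids, such that
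\begin{equation}\label{eq:steiner}
\rho_K(r)=\frac{\sum_{i=0}^dW_ir^ic_i}{\sum_{i=0}^dW_ir^i}.
\end{equation}
Here $c_0$ is the centroid and $c_d=\rho_K(\infty)$ is the Steiner point, and both are interior to $K$. So $\rho_K$ is a continuous map from $[0,\infty]$ to the interior of $K$.

\subsection{The curvature path as an average of nearest points}

Given $K$ and a finite $r$, we let $Z$ be uniform on $K+r\B$, and we let $\pi=\pi(Z)$ be the point of $K$ nearest to $Z$. Most of our estimates go through the next identity.

\begin{lemma}\label{lem:proj}
$\rho_K(r)=\E Z=\E\pi$.
\end{lemma}
\begin{proof}
The function $\frac12\min\{\mathrm{dist}(z,K)^2-r^2,0\}$ is Lipschitz and compactly supported, so its gradient integrates to zero. Almost everywhere, this gradient is $z-\pi(z)$ on $K+r\B$ and zero elsewhere.
\end{proof}

Our first use of it shows that smoothing hardly affects a factor of $K$ that is thicker than $r$, however thin the other factor is. Subscripts denote blocks of coordinates.

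\begin{lemma}\label{lem:factor}
Write points of $\R^d$ as pairs $(u,g)$. Let $Q$, $G$ and $K$ be convex bodies with $Q'\times G\subseteq K\subseteq Q\times G$, where $Q'\subseteq Q$ is a homothet of $Q$ with ratio $1-\zeta$. If $Q$ contains a ball of radius $\varrho$, then
\[
\norm{\rho_K(r)_u-\cg(Q)}_Q\le d\,(\zeta+r/\varrho).
\]
\end{lemma}
\begin{proof}
The set $Q'\times(G+r\B)$ lies in $K+r\B$. On this set $\pi_u=Z_u$, since the nearest point of $Q\times G$ belongs to $K$. Also $K+r\B\subseteq(Q+r\B)\times(G+r\B)$, and $Q+r\B$ lies in a translate of $(1+r/\varrho)Q$. So for measurable $U\subseteq Q'$,
\[
\Pr[\pi_u\in U]\ge(1+r/\varrho)^{-d}\,\Vol(U)/\Vol(Q).
\]
The law of $\pi_u$ and the uniform law on $Q$ therefore share mass at least $(1-\zeta)^d(1+r/\varrho)^{-d}\ge1-d(\zeta+r/\varrho)$. Both are supported on $Q$, and the claim follows from Lemma~\ref{lem:proj}.
\end{proof}

\section{An Oracle Against Approximate Centroids}\label{sec:tilt}

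In this section and the next, $d$ exceeds a sufficiently large absolute constant. Put
\[
k=\lfloor(d-6)/25\rfloor,\qquad m=d-6-k\ge24k.
\]
For now we work in $\R^{d-6}$, with wide coordinates $x\in\R^k$ and thin coordinates $y\in\R^m$. We call $u\in Q$ an \emph{approximate centroid} of $Q$ if $\norm{u-\cg(Q)}_Q\le d^{-3}$.

\begin{lemma}\label{lem:tilt}
Let $1\le N\le e^{k/8}$ be an integer, let $\norm{y^\circ}\le d^{-3}$, and put $s(y)=\sum_i(y_i-y_i^\circ)$. Start from the knowledge set $Q=\B^{d-6}\cap\{y\ge y^\circ\}$. There is a deterministic rule for cutting through the queries with the following properties, as long as each query is an approximate centroid of the current $Q$.
\begin{enumerate}
\item[(i)] $Q$ always contains $Q_*=\frac12\B^k\times\{y\ge y^\circ:\ s(y)\le d^{-4}12^{-N}\}$.
\item[(ii)] The rule finishes after $O(d\log d+dN)$ cuts.
\item[(iii)] When it finishes, it has made $N\lfloor m/28\rfloor$ cuts of the form $\bkt zx\le\tau$ with $\norm z=1$ and $\tau\ge1/2$.
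\end{enumerate}
\end{lemma}

\begin{proof}
A cap $\{\bkt z\cdot>1/2\}$ covers at most an $e^{-k/8}$ fraction of the unit sphere of $\R^k$. So we can greedily choose unit vectors $z_1,\dots,z_N$ with pairwise inner products at most $1/2$. Let $\ell_0=1$ and $\ell_i(x)=2+\bkt{z_i}x$. On $\B^k$ these functions take values in $[1,3]$. We denote the current query by $\hat u=(\hat x,\hat y)$.

\medskip\noindent\emph{Making $y$ thin.} While $\theta=\max_Qs$ exceeds $d^{-2}$, make the cut $s(y)\le s(\hat y)$. The function $s$ ranges over $[0,\theta]$ on $Q$, so by Fact~\ref{fact}(b) each cut multiplies $\theta$ by a factor in $[\frac1{2d},1-\frac1{2d}]$. Initially $\theta\le2\sqrt d$. After $O(d\log d)$ cuts we reach a value $\theta_0\in[d^{-4},d^{-2}]$.

From now on we will have $Q=\B\cap\tilde Q$, where
\[
\tilde Q=\{(x,y):\ x\in X,\ y\ge y^\circ,\ s(y)\le h(x)\}
\]
for a convex set $X$ with $\frac12\B^k\subseteq X\subseteq\B^k$ and a concave function $0<h\le d^{-2}$. At present $X=\B^k$ and $h=\theta_0\ell_0$.

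Points of $\tilde Q$ have norm at most $1+d^{-4}$. Shrinking $\tilde Q$ towards $(0,y^\circ)$ by the factor $1-2d^{-4}$ thus puts it inside $Q$, and $\Vol(Q)\ge(1-2d^{-3})\Vol(\tilde Q)$. Hence, for every affine $f$,
\begin{equation}\label{eq:approx}
\abs{f(\hat u)-\E f}\le3d^{-3}\,\osc_{\tilde Q}f,
\end{equation}
where the expectation is over a uniform point of $\tilde Q$. For such a point, $x$ has density proportional to $h^m$ on $X$, and $\E[s\mid x]=\frac m{m+1}h(x)$.

The rule now runs phases $i=1,\dots,N$. Phase $i$ starts with $h=\theta_{i-1}\ell_{i-1}$ and has two steps.

\medskip\noindent\emph{Tilting towards $z_i$.} Make the cut $s(y)\le\theta\ell_i(x)$ with $\theta=s(\hat y)/\ell_i(\hat x)$. Repeat until $\theta\le\theta_{i-1}/3$, and call the last value $\theta_i$. Since $\theta_i\ell_i\le\theta_{i-1}\ell_{i-1}$ on $\B^k$, we then have $h=\theta_i\ell_i$.

This takes $O(d)$ cuts. Indeed, the first value of $\theta$ is at most $3\theta_{i-1}$. After a cut with value $\theta$, the function $f=\theta\ell_i-s$ has values in $[0,3\theta]$ on $\tilde Q$ and mean at least $\theta/(m+1)$. By~\eqref{eq:approx} the next query has $f(\hat u)\ge\theta/(2d)$, so the next value is $\theta-f(\hat u)/\ell_i(\hat x)\le(1-\frac1{6d})\theta$.

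The step also cannot overshoot by much. Before each of its cuts we have $\theta_{i-1}/3\le h\le3\theta_{i-1}$, so~\eqref{eq:approx} gives $s(\hat y)\ge\theta_{i-1}/4$. Therefore
\begin{equation}\label{eq:theta}
\theta_i\ge\theta_{i-1}/12.
\end{equation}

\medskip\noindent\emph{Slicing off a cap.} For $\lfloor m/28\rfloor$ rounds, make the cut $\bkt{z_i}x\le\bkt{z_i}{\hat x}$. We claim that all of these thresholds are at least $1/2$.

Let $X'$ be the set $X$ at the start of the phase. By the claim for the earlier phases, $X'$ contains $z_i$. Let $A(a)$ be the volume of the section of $X'$ on which $\bkt{z_i}x=a$. Shrinking a section towards $z_i$ shows that for $-1\le a\le a'\le3/4$,
\[
A(a')\ge\Big(\frac{1-a'}{1-a}\Big)^{k-1}A(a)\ge e^{-4k(a'-a)}A(a).
\]
In the same range $(2+a')^m\ge e^{m(a'-a)/3}(2+a)^m$. As $m\ge24k$, the function $\varphi(a)=A(a)(2+a)^m$ satisfies $\varphi(a')\ge e^{m(a'-a)/6}\varphi(a)$.

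Let $\tau$ be the current threshold, initially $1$, and let $\tau'=\min\{\tau,3/4\}$. The density of $\bkt{z_i}x$ is proportional to $\varphi$ on $[-1,\tau]$. It follows that $\Pr[\bkt{z_i}x\le\tau'-\sigma]\le e^{-m\sigma/6}$ for all $\sigma\ge0$, and so $\E\bkt{z_i}x\ge\tau'-6/m$. By~\eqref{eq:approx} the next threshold is at least $\tau'-7/m$. Thus all thresholds are at least $\frac34-\frac7m\cdot\frac m{28}=\frac12$, as claimed.

\medskip
This proves (ii) and (iii). For (i), note that $X$ always contains $\frac12\B^k$, that $h\ge12^{-N}\theta_0$ by~\eqref{eq:theta}, and that $Q_*\subseteq\B$.
\end{proof}

\section{From Approximate Centroids to the Whole Curvature Path}

We now show how the oracle can force an arbitrary path algorithm to play the game of Section~\ref{sec:tilt}. Fix $T\ge d^{100}$, and put $\eta=T^{-1/4}\le d^{-25}$. We write points of $\R^d$ as $(u,g)$, with $u=(x,y)$ as before and $g=(a,b)\in\R^5\times\R$. We refer to $b$ as the height.

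\subsection{The trap}

Let $\Delta\subset\R^6$ be a regular simplex inscribed in the unit sphere, with one vertex at $(a,b)=(0,1)$, and let
\[
S_0=\{(\eta^2a,\eta^3b):(a,b)\in\Delta\}.
\]
Then $\frac16\eta^3\B\subseteq S_0\subseteq\eta^2\B$. The simplex $S_0$ has height $\frac76\eta^3$ and diameter at least $\eta^2$. One of its seven facets, the \emph{base}, is horizontal, and we call the other six the \emph{roof}. The corresponding six outer unit normals of $\Delta$ have last coordinate $1/6$. So every nonnegative combination $\nu$ of outer normals of the roof satisfies
\begin{equation}\label{eq:roof}
\norm{\nu_a}\le6\eta\,\nu_b.
\end{equation}

Throughout this subsection, $K$ is a convex body of the form
\begin{equation}\label{eq:form}
K=\B\cap(P\times G).
\end{equation}
Here $P\subseteq\R^{d-6}$ is a polyhedron containing a point $u^\circ$ of norm at most $1/4$. The set $G\subseteq\R^6$ meets $S_0$ and is an intersection of translates of some of the seven halfspaces that define $S_0$. It may be unbounded.

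For finite $r$, the vector $Z-\pi$ is an outer normal of $K$ at $\pi$, of length at most $r$. So $Z-\pi=\mu\pi+(\nu',\nu)$, where $\nu'$ and $\nu$ lie in the normal cones of $P$ at $\pi_u$ and of $G$ at $\pi_g$, and where $\mu\ge0$ vanishes unless $\norm\pi=1$. The body $K$ contains a point $q$ with $\norm q\le1/2$. Taking the inner product with $\pi-q$ gives $\mu/2\le3r/2$. We conclude that
\begin{equation}\label{eq:kkt}
Z_g=(1+\mu)\pi_g+\nu,\qquad0\le\mu\le3r,\qquad\norm\nu\le4r.
\end{equation}

The first lemma says that once $G$ is small, every smoothed centroid lies almost on its base.

\begin{lemma}\label{lem:stall}
Suppose that $G\subseteq112d\eta^2\B$. Then $G$ is a homothet of $S_0$ of height $H\le300d\eta^3$. For every $r\in[\eta,\infty]$, the point $\rho_K(r)_g$ lies at most $e\,(500d^2\eta)^5H$ above the base of $G$.
\end{lemma}
\begin{proof}
Since $G$ is bounded, all seven normals occur in it, so it is a homothet of $S_0$. Comparing diameters shows that the ratio is at most $224d$, which gives the bound on $H$.

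By continuity we may take $r$ finite. By Lemma~\ref{lem:proj} it suffices to show that $\pi_g$ is off the base with probability at most $e(500d^2\eta)^5$. If $\pi_g$ is off the base, then $\nu$ is a nonnegative combination of roof normals. In that case \eqref{eq:roof}, \eqref{eq:kkt} and $r\ge\eta$ give
\begin{equation}\label{eq:small}
\norm{Z_a}\le(1+3r)\cdot112d\eta^2+24\eta r\le500d\eta r.
\end{equation}

Let $\psi$ be the density of $Z_a\in\R^5$, and let $a_0$ maximize it. The projection of $K+r\B$ to $\R^5$ contains a ball $D$ of radius $r$. For $a\in D$, shrink the section over $a_0$ towards a point over $a$. This shows that
\[
\psi\big((1-\tfrac1d)a_0+\tfrac1da\big)\ge(1-\tfrac1d)^{d-5}\psi(a_0)\ge\psi(a_0)/e.
\]
So $\psi\ge\psi(a_0)/e$ on a ball of radius $r/d$, and therefore $\psi(a_0)\le e/\Vol(\frac rd\B^5)$. Hence~\eqref{eq:small} has probability at most $e(500d^2\eta)^5$.
\end{proof}

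The oracle will be able to put six of the seven facets in place cheaply. The second lemma says that this is enough: the path cannot then come near the trap unless the seventh facet is also close.

\begin{lemma}\label{lem:spread}
Let $S\subseteq S_0\cap G$ be a homothet of $S_0$ with ratio at least $2^{-6}$, and suppose that six of the seven halfspaces that define $S$ contain $G$. If $\mathrm{dist}(\rho_K(r)_g,S)<\eta^4$ for some $r\in[0,\infty]$, then $G\subseteq112d\eta^2\B$.
\end{lemma}
\begin{proof}
By continuity we may take $r$ finite. The six halfspaces form a cone whose apex is a vertex $o$ of $S$. Let $f$ be the affine function that is $0$ at $o$ and $1$ on the opposite facet. On the cone, $\norm{g-o}\le2\eta^2f(g)$. The Lipschitz constant of $f$ is $O(\eta^{-3})$, so $f(\rho_K(r)_g)\le3/2$. By Lemma~\ref{lem:proj},
\[
M:=\E\norm{\pi_g}\le\eta^2+2\eta^2\,\E f(\pi_g)\le4\eta^2.
\]

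Suppose that $Lv\in G$, where $\norm v=1$ and $2\eta^2\le L\le1/2$. Since $\bkt\nu{Lv-\pi_g}\le0$, equation~\eqref{eq:kkt} gives
\[
\bkt{Z_g-\pi_g}v\le3r\norm{\pi_g}+4r\norm{\pi_g}/L\le7r\norm{\pi_g}/L.
\]
The left side has mean zero by Lemma~\ref{lem:proj}, so its absolute value has mean at most $14rM/L$. Therefore
\[
\E\abs{\bkt{Z_g}v}\le M+\frac{14rM}L\le\frac{7M}L\Big(\frac L2+2r\Big).
\]
On the other hand, $K$ contains $(u^\circ,Lv)$ and $(u^\circ,o)$. So $K+r\B$ has width at least $L/2+2r$ in the direction $(0,v)$, and Fact~\ref{fact}(a) gives $\E\abs{\bkt{Z_g}v}\ge(L/2+2r)/(4d)$. Together these yield $L\le28dM\le112d\eta^2$.

So $G$ has no point with norm in $(112d\eta^2,1/2]$. As $G$ is convex and contains $S$, it has no point of larger norm either.
\end{proof}

\subsection{An \texorpdfstring{$\Omega(d\log T)$}{Omega(d log T)} lower bound}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $T\ge d^{100}$ and $0\le\lambda\le T^{-2}$. For every randomized $\lambda$-path algorithm there are a fixed $w^*\in\B$ and a strong separation oracle for which
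\[
\E[\Reg]\ge c\min\{d\log T,\ 2^{cd}\}.
\]
\end{theorem}

\begin{proof}
Let $N=\min\{\lfloor e^{k/8}\rfloor,\lfloor\frac1{16}\log_{12}T\rfloor\}$, so that $12^{-N}\ge\eta^{1/4}$. We first describe a \emph{script} for the oracle that makes no reference to $w^*$. It has three stages, and it is cut short if the $T$ rounds run out. We then show that a random $w^*$, drawn in advance, agrees with the script with constant probability.

\medskip\noindent\emph{Stage 1: the orthant.} In round $i\le m$, return the coordinate vector of $y_i$. Before this cut the knowledge set is symmetric under $y_i\mapsto-y_i$, so its whole curvature path has $y_i=0$. The cut is therefore $y_i\ge y_i^\circ$ for some $\abs{y_i^\circ}\le2T^{-2}$. From now on the knowledge set has the form~\eqref{eq:form}, with $u^\circ=(0,y^\circ)$. At present $P=\{y\ge y^\circ\}$ and $G=\R^6$.

\medskip\noindent\emph{Stage 2: building the trap.} We maintain a homothet $S\subseteq S_0\cap G$ of $S_0$, some of whose facets are \emph{marked}. The halfspace of a marked facet always contains $G$. Initially $S=S_0$ and nothing is marked. Let $\hat g$ be the $g$-part of the query.
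\begin{itemize}
\item If $\hat g\notin S$, return the inner normal of a facet of $S$ whose inequality $\hat g$ violates. This cut keeps all of $S$.
\item Suppose that $\hat g\in S$ and at least two facets are unmarked. Each facet is the zero set of a barycentric coordinate of $S$, and for some unmarked facet this coordinate is at most $1/2$ at $\hat g$. Return the inner normal of that facet. The cut leaves a homothet of $S$ with ratio at least $1/2$. Let this be the new $S$, and mark the facet that moved.
\item If $\hat g\in S$ and six facets are marked, end the stage and pass the query to Stage 3.
\end{itemize}
The ratio of $S$ to $S_0$ never falls below $2^{-6}$. Every query is within Euclidean distance $2\lambda<\eta^4$ of the path. So if the stage ends, Lemma~\ref{lem:spread} gives $G\subseteq112d\eta^2\B$.

\medskip\noindent\emph{Stage 3: the attack.} Given $p_t$, let $r$ be the least radius with $\norm{p_t-\rho_{K_t}(r)}_{K_t}\le\lambda$.
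\begin{itemize}
\item If $r>\eta$, return the inner normal of the base of $G$. This changes only $G$.
\item If $r\le\eta$, give the $u$-part of the query to the rule of Lemma~\ref{lem:tilt}, run on $Q=P\cap\B^{d-6}$, and make the cut that it prescribes. This changes only $P$.
\end{itemize}
The script ends when that rule finishes.

We check by induction that the rule receives only approximate centroids. By Lemma~\ref{lem:tilt}(i) for the earlier rounds, $Q$ contains $Q_*$, and hence a ball of radius $d^{-4}12^{-N}/(2d)\ge\sqrt\eta$. Let $Q'=(1-2\eta)Q+2\eta u^\circ$. Since $Q'\subseteq(1-\eta)\B$ and $G\subseteq\eta\B$, we have $Q'\times G\subseteq K_t\subseteq Q\times G$. For $r\le\eta$, Lemma~\ref{lem:factor} gives
\[
\norm{(p_t)_u-\cg(Q)}_Q\le\lambda+d(2\eta+\sqrt\eta)\le d^{-3}.
\]

Next we check that the trap survives. By Lemma~\ref{lem:stall}, all the rounds with $r>\eta$ together raise the base of $G$ by at most
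\[
T\big(e(500d^2\eta)^5+\lambda\big)\cdot300d\eta^3=O(d^{11}\eta)\cdot\eta^3\le2^{-7}\eta^3.
\]
Let $\bar S=S\cap G$ at the moment when the script stops, in either Stage 2 or Stage 3. Then $\bar S\subseteq S_0$ is a homothet of $S_0$ with ratio at least $2^{-7}$.

\medskip\noindent\emph{The hidden point.} Let $w^*$ have $x=0$ and all $y_i=2T^{-2}$, and let its last block $g^*$ be uniform in $S_0$. The oracle follows the script for as long as the scripted answer is valid for $w^*$. After that, or after the script ends, it gives any valid answers.

Fix the algorithm's coins. Its run against the script, and hence $\bar S$, does not depend on $g^*$. Let $\bar S'$ be $\bar S$ shrunk by $1/2$ about its centroid. Then $g^*\in\bar S'$ with probability at least $(2^{-8})^6$. Assume that this event occurs.

The $u$-part of $w^*$ lies in $Q_*$, since it has $y\ge y^\circ$ and $s(y)\le4dT^{-2}$. Also $\bar S$ contains the ball of radius $2^{-11}\eta^3$ about $g^*$. So every scripted answer is valid, and the real run follows the script. Moreover, every cut in the $g$-coordinates costs the learner at least $2^{-11}\eta^3$. There are two cases.

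\paragraph{Case 1:} The script ends within $T$ rounds. By Lemma~\ref{lem:tilt}(iii) the regret is at least $\frac12N\lfloor m/28\rfloor$, which is $\Omega(\min\{d\log T,\ de^{k/8}\})$.

\paragraph{Case 2:} The script is cut short. By Lemma~\ref{lem:tilt}(ii), at most $m+O(d\log d+dN)\le T/2$ cuts were made in the $u$-coordinates. The other cuts cost at least $2^{-12}T\eta^3=2^{-12}T^{1/4}\ge d\log T$ in total.

\medskip
Regret is never negative. So its expectation over the coins and $g^*$ is at least $2^{-48}$ times the smaller of these two bounds, and some fixed $g^*$ does at least as well for the oracle.
\end{proof}

Regret only grows with time, so in a longer game we can apply the theorem to an initial segment. Taking $T=\lfloor\lambda^{-1/2}\rfloor$, or any large enough $T$ if $\lambda=0$, gives the following.

\begin{corollary}\label{cor:lambda}
Let $d\ge d_0$ and $0\le\lambda\le d^{-200}$. At all sufficiently long horizons, every $\lambda$-path algorithm has worst-case expected regret $\Omega(\min\{d\log(1/\lambda),2^{cd}\})$ against strong oracles. For path algorithms this is $2^{\Omega(d)}$.
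\end{corollary}

This covers the center-of-gravity algorithm, for which~\cite[Section 4.1]{GGK} ask whether the regret is polynomial. It also covers every way of sampling from the path, as in their weak-oracle algorithm.

\section{Chords of the Path and Weak Separation Oracles}

In this section we show that Theorem~\ref{thm:main} needs its exponential cutoff, a restriction on $\lambda$, and a strong oracle.

Say that round $t$ has \emph{level} $j\ge0$ if $\width(K_t;v_t)\in(2^{-j},2^{1-j}]$. Such a round costs at most $2^{1-j}$. For $0<r\le1$ the potential $\Vol(K_t+r\B)$ is nonincreasing and lies between $\Vol(r\B)$ and $\Vol(2\B)$. So the number of rounds in which it loses at least a $\gamma$ fraction of its value is at most
\begin{equation}\label{eq:count}
\gamma^{-1}d\log(2/r).
\end{equation}
Part (a) of the next lemma is~\cite[Lemma 4.3]{GGK} with different constants. In part (b), Ruzsa's triangle inequality plays the role that John's theorem plays in~\cite[Lemma 4.1]{GGK}.

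\begin{lemma}\label{lem:drop}
Let $\omega=\width(K;v)$ and $K^+=K\cap\{w:\bkt{w-p}v\ge0\}$. Then $\Vol(K^++r\B)\le(1-\gamma)\Vol(K+r\B)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\norm{p-\rho_K(r)}_K\le1/(20d)$, $r\le\omega/(20d)$, and $\gamma=1/4$.
\item[(b)] $p=(1-\lambda)q+\lambda\,\cg(K)$ with $q\in K$ and $0<\lambda\le1$, $r\le\lambda\omega/(20d)$, and $\gamma=\frac14(\lambda/4)^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), every $w\in K^++r\B$ has $\bkt{w-\rho_K(r)}v\ge-\omega/(10d)$. Apply Fact~\ref{fact}(c) to $K+r\B$.

In case (b), let
\[
L=(1-\lambda)q+\lambda\{w\in K:\bkt{w-\cg(K)}v\le-\omega/(10d)\}.
\]
Then $L\subseteq K$ and $\Vol(L)\ge\frac14\lambda^d\Vol(K)$. Since $\bkt{w-p}v\le-2r$ on $L$, the sets $L+r\B$ and $K^++r\B$ have disjoint interiors. A point $w+z$ with $w\in K$ and $z\in r\B$ equals $(w-l)+(l+z)$ for every $l\in L$. So the convolution of the indicators of $K-L$ and $L+r\B$ is at least $\Vol(L)$ on $K+r\B$. Integrating and using Fact~\ref{fact}(d),
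\[
\Vol(L)\Vol(K+r\B)\le\Vol(K-L)\Vol(L+r\B)\le4^d\,\Vol(K)\Vol(L+r\B).
\]
Thus $\Vol(L+r\B)\ge\gamma\Vol(K+r\B)$.
\end{proof}

\subsection{Averaging two points of the path}

\begin{theorem}\label{thm:chord}
The following hold at every horizon against strong oracles.
\begin{enumerate}
\item[(a)] Querying $\cg(K_t)$ has regret $O(4^dd\log d)$.
\item[(b)] For each $0<\lambda\le1/(20d)$ there is a radius $r_0$, depending only on $d$ and $\lambda$, such that the $\lambda$-path algorithm $p_t=(1-\lambda)\rho_{K_t}(r_0)+\lambda\rho_{K_t}(0)$ has regret $O(d^2\log(1/\lambda))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both algorithms have the form in Lemma~\ref{lem:drop}(b), the first with $\lambda=1$. Let $\gamma=\frac14(\lambda/4)^d$. Apply that lemma and~\eqref{eq:count} to the rounds of level $j$, with $r=\lambda2^{-j}/(20d)$. The rounds of level at least $j_0$ then cost at most
\[
\sum_{j\ge j_0}2^{1-j}\gamma^{-1}d\,\big(j+\log(40d/\lambda)\big)=O\Big(2^{-j_0}\gamma^{-1}d\,\big(j_0+\log(40d/\lambda)\big)\Big).
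\]
Taking $\lambda=1$ and $j_0=0$ proves (a).

For (b), take $j_0=\lceil\log_2(1/\gamma)\rceil=O(d\log(1/\lambda))$, so that the cost above is $O(d^2\log(1/\lambda))$. Let $r_0=2^{-j_0}/(20d)$. In every round of level less than $j_0$, Lemma~\ref{lem:drop}(a) applies with $r=r_0$. By~\eqref{eq:count} there are $O(d^2\log(1/\lambda))$ such rounds, and each costs at most $2$.
\end{proof}

\subsection{Weak separation oracles}

\begin{theorem}\label{thm:weak}
Some path algorithm has expected regret $O(d\log d)$ against every weak oracle, at every horizon. For $T\ge d\ge19$, every path algorithm has regret $\Omega(d)$ against the oracle that always returns $e_1$, with $w^*=e_1$.
\end{theorem}
\begin{proof}
In each round, draw $j\ge0$ with probability $q_j=\frac13(\frac23)^j$ and query $\rho_{K_t}(2^{-j}/(20d))$. By Lemma~\ref{lem:drop}(a) and~\eqref{eq:count}, there are $O(d(j+\log d))$ rounds of level $j$ in which we draw $j$. Against a weak oracle the level is fixed before the draw, so the expected number of rounds of level $j$ is $O(d(j+\log d)/q_j)$. Multiplying by $2^{1-j}$ and summing over $j$ gives $O(d\log d)$.

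For the lower bound, the knowledge set is always a cap $K=\B\cap\{w_1\ge a\}$. Take $r$ finite. On $\{w_1>a\}$, the law of $\pi$ is a nonnegative combination of the volume measure and the surface measure of $\B$. So the density of $\pi_1$ at $s\in(a,1)$ is a fixed nonnegative combination of $(1-s^2)^{(d-1)/2}$ and $(1-s^2)^{(d-3)/2}$. For $s\ge1/4$, both have logarithmic derivative at most $-(d-3)/4$. With $a'=\max\{a,1/4\}$ we get $\Pr[\pi_1>a'+\sigma]\le e^{-(d-3)\sigma/4}$ for $\sigma\ge0$, and hence
\[
\rho_K(r)_1\le a'+4/(d-3).
\]
By continuity this also holds at $r=\infty$. The first $\lfloor(d-3)/16\rfloor$ queries thus have first coordinate at most $1/2$, and each costs at least $1/2$.
\end{proof}

\section{The Size of the Curvature Path}

Let $A$ be a linear map that takes the John ellipsoid of $K$, its inscribed ellipsoid of largest volume, to a unit ball. Lemma 5.1 of~\cite{GGK} bounds the length of $A\rho_K$ by $4d^3$. Their Lemma 5.2 deduces an \emph{$\eps$-discretization} of size $O(d^3/\eps)$, meaning a set within distance $\eps$ of every point of the path in the norm $\norm\cdot_K$. We now find the correct order of both quantities.

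\begin{lemma}\label{lem:polygon}
In any norm, the length of $\rho_K$ is at most $d$ times the diameter of $K$.
\end{lemma}
\begin{proof}
By~\eqref{eq:steiner}, $\rho_K(r)=c_0+\sum_{i=1}^dF_i(r)(c_i-c_{i-1})$, where $F_i(r)=\sum_{j\ge i}W_jr^j/\sum_jW_jr^j$. The ratio
\[
\frac{F_i(r)}{1-F_i(r)}=\frac{\sum_{j\ge i}W_jr^{j-i}}{\sum_{j<i}W_jr^{j-i}}
\]
is increasing, so $F_i$ increases from $0$ to $1$. The length is thus at most $\sum_i\norm{c_i-c_{i-1}}$.
\end{proof}

For the lower bounds, we make the path follow the centroids of the successive projections of a given body. Let $\Pi_j$ be the projection to the first $j$ coordinates. For $\xi>0$, put $D_\xi=\mathrm{diag}(1,\xi^2,\xi^4,\dots,\xi^{2d-2})$ and $r_j=\xi^{2j-1}$.

\begin{lemma}\label{lem:flag}
Let $C$ be a convex body and let $1\le j\le d$. As $\xi\to0$, we have $\Pi_jD_\xi^{-1}\rho_{D_\xi C}(r_j)\to\cg(\Pi_jC)$.
\end{lemma}
\begin{proof}
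Divide coordinate $i$ by $\xi^{2i-2}$ if $i\le j$, and by $r_j$ otherwise. In the Hausdorff metric, the image of $D_\xi C$ tends to $\Pi_jC\times\{0\}$, and the image of $r_j\B$ tends to $\{0\}\times\B^{d-j}$. Their sum tends to $\Pi_jC\times\B^{d-j}$. The centroid commutes with invertible linear maps and is continuous on convex bodies.
\end{proof}

\subsection{Length}

\begin{theorem}\label{thm:length}
Over convex bodies $K\subset\R^d$, the supremum of the length of $A\rho_K$ is $\Theta(d^2)$. The supremum of the Euclidean length of $\rho_K$ divided by $\diam(K)$ is $\Theta(d)$.
\end{theorem}
\begin{proof}
By John's theorem $AK$ has diameter at most $2d$, so Lemma~\ref{lem:polygon} gives the upper bounds $2d^2$ and $d$.

For the lower bounds let $d$ be large, and put $n=\lfloor d/2\rfloor$, $n'=d-1-n$ and $\alpha=1/400$. For $t\in[0,1]$ and $1\le j\le n$, define
\[
b_j(t)=\begin{cases}1+\frac\alpha n(j-1+t)&j\text{ even},\\[2pt] 1+\frac\alpha n(j-t)&j\text{ odd}.\end{cases}
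\]
Then $1\le b_1(t)\le\dots\le b_n(t)\le1+\alpha$. Let
\[
C=\big\{(t,x,y)\in[0,1]\times\R^n\times\R^{n'}:\ 0\le x_1\le\dots\le x_n,\ \ x_j\le b_j(t)\ \forall j,\ \ \norm y\le1-t\big\},
\]
and let $K=D_\xi C$ for a sufficiently small $\xi$. In particular $\diam(K)\le2$.

\medskip\noindent\emph{The path oscillates.} The projection $\Pi_{j+1}C$ is defined by the constraints on $t,x_1,\dots,x_j$ alone, since any solution extends by $x_{j+1}=\dots=x_n=x_j$ and $y=0$. Its section at $t$ has volume $(1-\delta_j(t))\,b_j(t)^j/j!$. Here $\delta_j(t)$ is the probability that, for some $2\le l\le j$, at least $l$ out of $j$ independent uniform points of $[0,b_j(t)]$ exceed $b_{j-l+1}(t)$. Since $b_j-b_{j-l+1}\le\alpha l/n$,
\[
\delta_j(t)\le\sum_{l=2}^j\binom jl\Big(\frac{\alpha l}n\Big)^l\le\sum_{l\ge2}(e\alpha)^l\le8\alpha^2.
\]
Let $j\ge n/2$ be even. The function $V(t)=(b_j(t)/b_j(0))^j$ satisfies $1\le V\le2$ and $V'\ge\alpha/4$. Therefore
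\[
\int_0^1\big(t-\tfrac12\big)V(t)(1-\delta_j(t))\,dt\ge\frac\alpha{48}-4\alpha^2\ge\frac\alpha{100}.
\]
So the first coordinate of $\cg(\Pi_{j+1}C)$ is at least $\frac12+\frac\alpha{200}$. For odd $j\ge n/2$, the same calculation with $1-t$ in place of $t$ shows that it is at most $\frac12-\frac\alpha{200}$. By Lemma~\ref{lem:flag}, the first coordinate of $\rho_K$ has total variation $\Omega(d)$. This proves the Euclidean bound.

\medskip\noindent\emph{The John ellipsoid is short in this direction.} Let $\mathcal E$ be the John ellipsoid of $C$. Being unique, it is invariant under orthogonal maps of $y$. So its projection to the $(t,y)$-coordinates has the form $(t-t_0)^2/a^2+\norm y^2/\beta^2\le1$, with $a\le t_0\le1$. Such an ellipsoid satisfies $\norm y\le1-t$ if and only if $a^2+\beta^2\le(1-t_0)^2$. Consider
\[
\Psi(t,x,y)=\Big(\frac t2,\ \frac x{1+\alpha/n},\ \sqrt{1+t_0/4}\;y\Big).
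\]
We claim that $\Psi\mathcal E\subseteq C$. The constraints on $x$ hold because $b_j(t)\le(1+\alpha/n)\,b_j(t/2)$. The constraint on $y$ holds because
\[
a^2/4+(1+t_0/4)\beta^2\le(1-t_0)^2+t_0/4\le(1-t_0/2)^2.
\]
Since $\mathcal E$ has the largest volume, $1\ge\det\Psi\ge\frac12e^{-\alpha}(1+n't_0/8)$. Hence $a\le t_0\le16/n'$.

The John ellipsoid of $K$ is $D_\xi\mathcal E$, and it also has half-width $a$ in the first coordinate. So $\norm{Aw}\ge\abs{w_1}/a\ge n'\abs{w_1}/16$ for all $w$, and $A\rho_K$ has length $\Omega(d^2)$.
\end{proof}

\subsection{Discretization}

\begin{theorem}\label{thm:net}
Let $0<\eps\le1/100$. The curvature path of every convex body in $\R^d$ has an $\eps$-discretization consisting of at most $\lceil d/\eps\rceil$ of its points. For some convex body, every $\eps$-discretization has $\Omega(d/\eps)$ points, even if points off the path are allowed.
\end{theorem}
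\begin{proof}
The upper bound follows from Lemma~\ref{lem:polygon} in the norm $\norm\cdot_K$.

For the lower bound, let $C$ be the product of the $\lfloor d/2\rfloor$ triangles $\{0\le w_{2i}\le w_{2i-1}\le1\}$, with a last factor $[0,1]$ if $d$ is odd. Let $K=D_\xi C$, and let $a_i(r)$ be coordinate $2i-1$ of $D_\xi^{-1}\rho_K(r)$. As $\xi\to0$, Lemma~\ref{lem:flag} gives $a_i(r_{2i-1})\to1/2$ and $a_i(r_{2i})\to2/3$.

For $i\ge2$, the factor of $K$ formed by the first $i-1$ triangles contains a ball of radius $\xi^{4i-6}/4$, while $r_{2i-1}=\xi^{4i-3}$. By Lemma~\ref{lem:factor} with $\zeta=0$, we have $a_{i'}(r)\to2/3$ for all $i'<i$, uniformly in $r\le r_{2i-1}$. Fix $\xi$ so that all these quantities are within $0.01$ of their limits.

Take an arithmetic progression in $[0.52,0.6]$ with step $3\eps$ and $\Omega(1/\eps)$ terms. For each $i$ and each term $\sigma$, use continuity to choose $r\in[r_{2i},r_{2i-1}]$ with $a_i(r)=\sigma$. This gives $\Omega(d/\eps)$ points of the path. Two points with the same index $i$ differ by at least $3\eps$ in $a_i$. Two points with indices $i'<i$ differ by at least $0.05\ge3\eps$ in $a_{i'}$. Each coordinate ranges over $[0,1]$ on $C$, so the points are pairwise at distance at least $3\eps$ in $\norm\cdot_K$. No point of a discretization can serve two of them.
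\end{proof}

The list algorithm of~\cite[Theorem 5.4]{GGK} recommends one action for each point of a $\frac1{50d}$-discretization. Theorem~\ref{thm:net} reduces its list size from $O(d^4)$ to $O(d^2)$ with the same regret, and shows that a better discretization lemma cannot reduce it further.

\begin{thebibliography}{99}

\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert and M.~Joswig. Long and winding central paths. arXiv:1405.4161, 2014.

\bibitem{BFL} O.~Besbes, Y.~Fonseca and I.~Lobel. Contextual inverse optimization: offline and online learning. \emph{Operations Research}, 2025.

\bibitem{Cai} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

\bibitem{Dew} Dewasurendra. Preprint on multiscale reward hedging, 2026. Cited as described in~\cite{Cai,Sak}.

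\bibitem{GGK} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. \emph{NeurIPS}, 2021. Numbering follows arXiv:2106.04819.

\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics} 10, 1960.

\bibitem{Gup} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme and D.~P.~Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem{LPS} A.~Liu, R.~Paes Leme and J.~Schneider. Optimal contextual pricing and extensions. \emph{SODA}, 2021.

\bibitem{LPV} I.~Lobel, R.~Paes Leme and A.~Vladu. Multidimensional binary search for contextual decision-making. \emph{Operations Research} 66, 2018.

\bibitem{RS} C.~A.~Rogers and G.~C.~Shephard. The difference body of a convex body. \emph{Archiv der Mathematik} 8, 1957.

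\bibitem{Sak} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

\bibitem{STBO} S.~Sakaue, T.~Tsuchiya, H.~Bao and T.~Oki. Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. \emph{NeurIPS}, 2025.

\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem{SP} R.~P.~Stanley and J.~Pitman. A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. \emph{Discrete \& Computational Geometry} 27, 2002.

\end{thebibliography}
\end{document}
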